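# Width-Independent PDHG for Acyclic Linear Programs with Applications to Joint Replenishment and Sequential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dentes and Lu accelerate the primal–dual hybrid gradient method (PDHG) on linear programs (LPs) whose auxiliary variables select maxima over groups. On the joint replenishment problem (JRP) their measured iteration counts stop growing with the instance, while their bounds depend on its size and its costs. We ask whether max-selection admits a guarantee that is essentially free of both. It does, and the reason is the sign pattern of the constraint matrix. Orient each nonzero by its sign, and suppose that the resulting graph on the $n$ rows and columns is acyclic of depth $d$. For arbitrary nonnegative costs and right-hand sides, an entropic variant of PDHG returns exactly feasible primal and dual points with relative gap $\varepsilon$ in $O(d\log(n/\varepsilon))^{d+1}/\varepsilon$ iterations. No coefficient of the LP enters the bound. Max-selection has depth four, so the JRP relaxation with $N$ items and $T$ periods takes $O(\log^5(NT/\varepsilon)/\varepsilon)$ iterations of linear cost. The dependence on $\varepsilon$ is optimal up to logarithms among deterministic matrix–vector methods for the class. The dependence of parallel time on $d$ cannot be made polynomial unless PSPACE = EXP.

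## 1 Introduction

First-order LP solvers built on PDHG need only matrix–vector products, so their iterations parallelize well. How many iterations they need depends on condition measures of the formulation [2]. Dentes and Lu [8] improve these measures by absorbing constraints into the projection step. Their main construction treats *max-selection*, in which a variable $z_g$ is bounded below by every member of a group and is charged in the objective.

For the JRP, their sublinear guarantee amounts to $O(NT\|c\|_2/(\varepsilon\,\mathrm{OPT}))$ iterations for relative gap $\varepsilon$, where $c$ is the cost vector. Their linear rate has an unquantified constant. Yet in the four size groups between $10^4$ and $10^8$ variables, their solver averages 2318, 3611, 3317 and 2363 iterations. This suggests a question about the problem class:

> Can every max-selection LP with nonnegative data be solved to relative gap $\varepsilon$ in about $1/\varepsilon$ first-order iterations, whatever its size and its costs?

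Guarantees of this kind are called *width-independent*. They have been studied mainly for positive LPs, where all coefficients in a row have the same sign. For packing and covering LPs the subject begins with Luby and Nisan [11]. Sequential methods with $\tilde O(\mathrm{nnz}/\varepsilon)$ work appear in [1, 17]. Diakonikolas and Kornowski [9] recently obtained $\tilde O(1/\varepsilon)$ parallel iterations and a nearly matching lower bound. For mixed packing and covering, [12] gives $\tilde O(\varepsilon^{-3})$ iterations, and [4] gives $\tilde O(s/\varepsilon)$ when rows have at most $s$ nonzeros.

The row $z_g-x_j\ge0$ has both signs, so max-selection falls outside these results. The closest earlier work is that of Young [18], who solves the facility location LP in $\tilde O(\mathrm{nnz}/\varepsilon^2)$ work and $\tilde O(\varepsilon^{-4})$ parallel time. For facility location one can also apply [9] to the covering reformulation of [7], evaluating its matrix by prefix sums. That reformulation needs each assignment variable to lie in a single group, which already fails for the JRP. We know of no width-independent $1/\varepsilon$ rate for the JRP or for overlapping groups in general.

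We answer the question affirmatively, for a much larger class. The paper makes three contributions.

- **A structural parameter.** We define the depth of an LP from the signs of its matrix alone (Section 2). Covering LPs have depth two and max-selection has depth four. Multi-stage production models and sequential games have larger depths.
- **A width-independent rate at every fixed depth.** One explicit iteration solves all such LPs in $\mathrm{polylog}(n/\varepsilon)/\varepsilon$ steps, with exactly feasible primal and dual output (Theorem 3). It needs neither an inner solver nor an estimate of the optimal value.
- **Two applications.** For the JRP we obtain $\tilde O(NT^2/\varepsilon)$ work and $\tilde O(1/\varepsilon)$ parallel time (Theorem 5). For imperfect-information games with boundedly many moves per play we obtain an iteration count polylogarithmic in the size of the game (Corollary 6). The same games show that polynomial dependence on depth is unlikely (Proposition 7).

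These are complexity results. The constants are large, we report no experiments, and our iteration differs from the Euclidean one implemented in [8].

**Notation.** Vector inequalities, maxima and positive parts $(\cdot)_+$ are entrywise. We write $A^+:=(A)_+$ and $A^-:=(-A)_+$, and $\mathbf 1$ for the all-ones vector. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$. Costs are counted in real arithmetic, including $\exp$ and square roots.

## 2 Acyclic linear programs

### 2.1 The sign graph

We consider the primal–dual pair

$$
\min\{c^\top x: Ax\ge q,\ x\ge0\},\qquad \max\{q^\top y: A^\top y\le c,\ y\ge0\},\qquad c\ge0,\ q\ge0. \tag{1}
$$

The entries of $A$ may have either sign and any magnitude.

**Definition 1 (Depth).** The *sign graph* of (1) has one node for each row and each column. It has an arc from row $i$ to column $j$ if $A_{ij}>0$, and from column $j$ to row $i$ if $A_{ij}<0$. The LP is *acyclic* if this graph is acyclic. The *level* $\ell(a)$ of a node is then the largest number of nodes on a path ending at $a$. The *depth* is $d:=\max_a\ell(a)$.

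In production terms, a good points to the activities that make it, and an activity points to the goods that it consumes.

Let $n$ be the number of nodes. We regard $u=(x,y)$ as a vector indexed by nodes, and pad $c$ and $q$ with zeros when needed. Define the nonnegative matrix $W$ of arc weights by $W_{ij}:=A^+_{ij}$ and $W_{ji}:=A^-_{ij}$ for a row $i$ and a column $j$. The *gain* and the *loss* are

$$
G(u):=q+W^\top u,\qquad H(u):=c+Wu. \tag{2}
$$

Then $G(u)-H(u)=(A^\top y-c,\ q-Ax)$. Thus $u\ge0$ is primal and dual feasible exactly when $G(u)\le H(u)$.

### 2.2 Max-selection and other families of small depth

The max-selection LP of [8], over the nonnegative orthant, is

$$
\min_{x,z\ge0}\ h^\top x+\sum_g f_gz_g\qquad\text{s.t.}\quad Cx\ge b,\qquad z_g\ge x_j\quad\text{for all } g \text{ and } j\in g. \tag{3}
$$

We take $h,f,C,b\ge0$. The groups may overlap arbitrarily. Table 1 places (3) among other acyclic families.

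| Family | Longest path | Depth at most |
|---|---|---|
| Covering | demand row → variable | $2$ |
| Max-selection (3) | demand row → $x_j$ → selection row → $z_g$ | $4$ |
| The same with rows $z_g\ge(Bx)_i$, $B\ge0$ | as above | $4$ |
| Production in $r$ stages with setup variables | $r$ good–activity pairs, then a setup row and its variable | $2r+2$ |
| Zero-sum games with $r$ moves per player | Section 5.2 | $4r+4$ |

*Table 1: Acyclic families. Mixed packing and covering is the third row with a single group.*

### 2.3 Presolve and scaling

Two reductions remove degenerate nodes.

First suppose $H_a\equiv0$. If $q_a>0$, the primal is infeasible. Otherwise fix $u_b=0$ at every predecessor $b$ of $a$, and delete $a$ and these predecessors. Once the remaining problem is solved, a large enough $u_a$ restores $G_b\le H_b$ at each of them. This changes no gain and neither objective.

Next suppose $G_a\equiv0$. Then the constraint at $a$ always holds, so we set $u_a=0$ and delete $a$. This changes no remaining loss.

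Each reduction propagates along paths and is exhausted in $d$ parallel rounds. If no node remains, we have a feasible pair with both objectives zero. Otherwise $G(u)$ and $H(u)$ are positive for all $u>0$, and $2\le d\le n$.

Now compute $s_a:=1/H_a(s)$ in order of decreasing level. Replace $W_{ab},c_a,q_a$ by $s_aW_{ab}s_b,\ s_ac_a,\ s_aq_a$, and then divide $q$ by its largest entry. These scalings preserve feasibility and the ratio of the two objectives. We may therefore assume

$$
H(\mathbf 1)=\mathbf 1,\qquad \|q\|_\infty=1. \tag{4}
$$

All entries of $W$, $c$ and $q$ then lie in $[0,1]$. They may be arbitrarily small.

**Lemma 2 (Size bounds).** *Assume (4), and let $x,y\ge0$ and $\xi\ge0$.*

*(a) If $Ax\ge-\xi\mathbf 1$, then $\|x\|_1\le n^d(c^\top x+\xi)$.*

*(b) If $A^\top y\le\xi\mathbf 1$, then $\|y\|_1\le n^d\xi$.*

*(c) If $Ax\ge q$, then $c^\top x\ge n^{-d}$.*

*Proof.* Put $u^\circ_a:=n^{\ell(a)-d-1}$, so that $n^{-d}\le u^\circ_a\le1/n$ and $\|u^\circ\|_1\le1$. Along an arc, $u^\circ$ grows by a factor of at least $n$. Hence $W^\top u^\circ\le u^\circ$, and (4) gives $H(u^\circ)\ge nu^\circ$. Subtracting yields

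$$
Ax^\circ\ge n^{-d}\mathbf 1,\qquad c-A^\top y^\circ\ge n^{-d}\mathbf 1 .
$$

For (a), $n^{-d}\|x\|_1\le c^\top x-(y^\circ)^\top Ax\le c^\top x+\xi$. For (b), $n^{-d}\|y\|_1\le y^\top Ax^\circ\le\xi$. For (c), a row with $q_i=1$ forces $\|x\|_1\ge1$, and (a) applies with $\xi=0$. ∎

These bounds enter the iteration count only through their logarithms.

## 3 Record-scaled PDHG and its guarantee

### 3.1 The algorithm

Fix $0<\varepsilon\le\frac12$ and set

$$
\delta:=(\varepsilon/n)^{16d},\quad L:=2\ln(1/\delta),\quad \rho:=256L,\quad K_0:=3L\rho^d,\quad K:=\lceil 2K_0/\varepsilon\rceil . \tag{5}
$$

Note that $L>88$. Node $a$ has step size $\eta_a:=\rho^{\ell(a)-d-1}$, so

$$
\rho^{-d}\le\eta_a\le1/\rho,\qquad \eta_b\ge\rho\,\eta_a\quad\text{for every arc } a\to b. \tag{6}
$$

**Records.** Along with the iterate $u^k=(x^k,y^k)$ we keep its *record* $p^k:=\max\{u^0,\dots,u^k\}$. We start from $u^0=p^0=p^{-1}=\delta\mathbf 1$. The records determine a diagonal scaling $\lambda^k$ and a *reserve* $w^k$:

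$$
\lambda^k_a:=\frac{G_a(p^k)}{\eta_a},\qquad w^k_a:=\frac18\Big(\delta+\frac{p^k_a-p^{k-1}_a}{\eta_a}\Big). \tag{7}
$$

The scaling is positive and nondecreasing in $k$.

**The step.** Define

$$
\tilde u^k:=(2x^{k+1}-x^k,\ y^k),\qquad \hat u^k:=\tilde u^k-w^k,\qquad r^k:=G(\tilde u^k)-H(\hat u^k). \tag{8}
$$

Every node is updated by the same rule:

$$
t^k_a:=\max\big\{\delta,\ u^k_a\exp(r^k_a/\lambda^k_a)\big\},\qquad u^{k+1}_a:=\min\Big\{t^k_a,\ \sqrt{t^k_a\,p^k_a}\Big\}. \tag{9}
$$

The column entries of $r^k$ do not involve $x^{k+1}$. So the rule is explicit if we update the columns first and the rows second. One iteration makes three passes over the nonzeros of $A$.

**Output.** Write

$$
U^m=(X^m,Y^m):=\sum_{k=0}^{m-1}\hat u^k . \tag{10}
$$

After $K$ iterations, return $\bar x:=X^K/(K-K_0)$ and $\bar y:=Y^K/K$.

**Relation to earlier methods.** With constant $\lambda$, no reserve and $u^{k+1}=t^k$, this is the entropic PDHG of Chambolle and Pock [6] on the set $\{u\ge\delta\mathbf 1\}$. The scaling is a weighted, one-sided relative of the preconditioner in [13]. Letting one block of variables set the geometry of another is the idea behind Sherman's area-convex regularizers [15], and appears also in [4, 9]. Multiplicative updates with a floor are used in [3], and running maxima are used to keep step sizes monotone in [14]. What is new here is the pairing of the reserve with the square root in (9), repeated from level to level.

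### 3.2 Convergence guarantee

**Theorem 3 (Width-independent convergence).** *Let (1) be acyclic of depth $d$, with $n$ rows and columns in total, and let $0<\varepsilon\le\frac12$. Either presolve detects primal infeasibility, or the method returns $\bar x,\bar y\ge0$ with*

$$
A\bar x\ge q,\qquad A^\top\bar y\le c,\qquad (1-\varepsilon)\,c^\top\bar x\le q^\top\bar y .
$$

*It takes at most*

$$
\frac{\big(2^{13}\,d\ln(n/\varepsilon)\big)^{d+1}}{\varepsilon}
$$

*iterations, each with $O(\mathrm{nnz}(A))$ work and $O(\log n)$ parallel time.*

The proof rests on the following estimates, established in Appendix A.

**Proposition 4 (Estimates for the sums).** *Assume (4). Let $1\le m\le K$ and suppose $p^{m-1}\le\delta^{-1}\mathbf 1$. With $\xi_m:=n\delta(\rho^d-m)_+$:*

*(a) $p^m\le8U^m$, and in particular $U^m>0$;*

*(b) $AX^m\ge(m-K_0)q-\xi_m\mathbf 1$ and $A^\top Y^m\le mc+\xi_m\mathbf 1$;*

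*(c) $c^\top X^m\le q^\top Y^m+n\delta\,(4K+9\|U^m\|_1)$.*

*Proof of Theorem 3.* By Section 2.3 we may assume (4). The argument has three parts: we check the parameters, remove the hypothesis on the records, and evaluate the output.

*Step 1: the parameters.* We have $K\le7L\rho^d/\varepsilon\le\rho^{d+1}/(36\varepsilon)$ and $\rho=2^{13}d\ln(n/\varepsilon)$. This gives the iteration count.

Put $\mu:=n/\varepsilon\ge4$. Since $d\le\mu/2$ and $\ln\mu\le\mu/2$, we have $\rho\le2^{11}\mu^2\le\mu^8$. Therefore $48n^{2d}K\le\mu^{10d+9}$ and $110n^{3d+1}/\varepsilon\le\mu^{3d+5}$. As $d\ge2$ and $\delta=\mu^{-16d}$,

$$
48\,n^{2d}K\delta\le1,\qquad 110\,n^{3d+1}\delta\le\varepsilon. \tag{11}
$$

*Step 2: the records stay below $1/\delta$.* This holds for $p^0$. Suppose it holds for $p^{m-1}$, where $m\le K$. By (11), $\xi_m\le1$. Proposition 4(b) then gives $AX^m\ge-K\mathbf 1$ and $A^\top Y^m\le2K\mathbf 1$. By Lemma 2,

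$$
\|Y^m\|_1\le2n^dK,\qquad \|X^m\|_1\le n^d(c^\top X^m+K).
$$

Use Proposition 4(c) and $q^\top Y^m\le\|Y^m\|_1$ to obtain

$$
\|U^m\|_1\le(2n^{2d}+3n^d)K+n^{d+1}\delta\,(4K+9\|U^m\|_1)\le3n^{2d}K+\tfrac12\|U^m\|_1 .
$$

The last inequality uses (11) and $n^d\ge4$. Hence $\|U^m\|_1\le6n^{2d}K$. Proposition 4(a) and (11) now give $p^m\le\delta^{-1}\mathbf 1$, which completes the induction.

*Step 3: the output.* Since $K\ge\rho^d$, we have $\xi_K=0$. So $\bar x$ and $\bar y$ are feasible by Proposition 4(a,b). Divide Proposition 4(c) by $K$ and use Step 2, then (11), then Lemma 2(c):

$$
\Big(1-\frac{K_0}{K}\Big)c^\top\bar x\le q^\top\bar y+55n^{2d+1}\delta\le q^\top\bar y+\frac\varepsilon2n^{-d}\le q^\top\bar y+\frac\varepsilon2c^\top\bar x .
$$

Since $K_0/K\le\varepsilon/2$, the claim follows. ∎

## 4 Why the data disappear

This section is an informal guide to the appendix, arranged by the constants that [8] uses to compare formulations.

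**The coupling.** Entropic PDHG is stable when the gain and the loss at every moving node are small compared with its scaling. For the gain this holds by (7). The loss has no such bound, but it can only rise slowly. A node whose loss is becoming large therefore reaches the floor $\delta$, and stops moving, before it can destabilize the step (Lemma 8).

**The distance scale.** Summing the updates at a node leaves a constraint violation of order $L\lambda_a$. This is a combination of the records of its predecessors. Each predecessor has withheld a reserve proportional to its record, and these reserves cancel the violation. Only the right-hand side $q$ withholds nothing. That costs the factor $1-K_0/K$, which is a relative error. No distance to an optimal solution appears.

**The certificate.** Reserves and increases of the scaling both worsen the duality gap, but only when a record is broken. At those moments the square root in (9) halves the logarithmic step, and the resulting decrease of the potential pays for both. This requires the step sizes to grow by a factor of order $L$ along each arc, which is the source of the exponent $d+1$.

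**The accuracy.** The factor $1/\varepsilon$ is needed already at depth two. Diakonikolas and Kornowski [9, Theorem 4.1 and Section 1.2] consider deterministic algorithms that access $A\ge0$ through products with $A$ and $A^\top$. They prove that a $(1+\varepsilon)$-approximate solution of a covering LP of size $\mathrm{poly}(1/\varepsilon)$ requires $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ products in the worst case. Our method, including its scaling, uses only products with $A^\pm$ and their transposes. On covering LPs it therefore lies in their model.

## 5 Applications

### 5.1 The joint replenishment problem

#### 5.1.1 The LP relaxation

There are $N$ items and $T$ periods. An order of item $i$ costs $f_i$, and a period with any order costs a further $f_0$. Serving the period-$t$ demand for item $i$ from period $s\le t$ costs $h_{ist}$. The costs are arbitrary nonnegative reals. The relaxation is

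$$
\begin{aligned}
\min_{x,z\ge0}\quad&\sum_{i,\,s\le t}h_{ist}x_{ist}+\sum_{i,s}f_iz_{is}+\sum_sf_0z_{0s}\\
\text{s.t.}\quad&\sum_{s\le t}x_{ist}=1,\qquad z_{is}\ge x_{ist},\qquad z_{0s}\ge x_{ist}.
\end{aligned}\tag{12}
$$

The reformulation in [8] works over three products of simplices. These consist of the nonnegative $x,\alpha,\beta$ with $\sum_sx_{ist}=1$, $\sum_t\alpha_{ist}=f_i$ and $\sum_{i,t}\beta_{ist}=f_0$. Its termination test compares the upper and lower bounds

$$
F(x):=\langle h,x\rangle+\sum_{i,s}f_i\max_tx_{ist}+\sum_sf_0\max_{i,t}x_{ist},\qquad D(\alpha,\beta):=\sum_{i,t}\min_{s\le t}(h+\alpha+\beta)_{ist}.
$$

#### 5.1.2 The improved rate

**Theorem 5 (A cost-free rate for the JRP).** *For every instance and every $0<\varepsilon\le\frac12$, one can compute points $x,\alpha,\beta$ of the three products of simplices with*

$$
(1-\varepsilon)F(x)\le D(\alpha,\beta)
$$

*in $O(\log^5(NT/\varepsilon)/\varepsilon)$ iterations of $O(NT^2)$ work each. More generally, every feasible max-selection LP (3) with $n$ rows and columns is solved to relative gap $\varepsilon$ in $O(\log^5(n/\varepsilon)/\varepsilon)$ iterations.*

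*Proof.* The second statement is Theorem 3 with $d\le4$. For the first, relax the equalities in (12) to "$\ge1$". The result has the form (3), with $O(NT^2)$ rows, columns and nonzeros.

Take the primal output and divide each vector $(x_{ist})_s$ by its sum, which is at least one. This puts $x$ in its simplices, and $F(x)$ is at most the primal objective of the output.

The dual output consists of $v,\alpha,\beta\ge0$ with

$$
v_{it}\le(h+\alpha+\beta)_{ist},\qquad \sum_t\alpha_{ist}\le f_i,\qquad \sum_{i,t}\beta_{ist}\le f_0 .
$$

Increase $\alpha$ and $\beta$ until the last two families are tight. Then $D(\alpha,\beta)\ge\sum_{i,t}v_{it}$, which is the dual objective of the output. ∎

| Method | Iterations | Dependence on costs | Work per iteration |
|---|---|---|---|
| Absorbed PDHG [8] | $O\big(NT\Vert(h,f)\Vert_2/(\varepsilon\,\mathrm{OPT})\big)$ | an unbounded ratio | $O(NT^2)$ |
| The same with restarts [8] | linear convergence | an unquantified sharpness modulus | $O(NT^2)$ |
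| Theorem 5 | $O(\log^5(NT/\varepsilon)/\varepsilon)$ | none | $O(NT^2)$ |

*Table 2: Guarantees for relative gap $\varepsilon$ on the JRP. The first row combines the residual bound of [8] with its lemma bounding the gap by the residual.*

On a fixed instance, the linear rate eventually wins as $\varepsilon\to0$. Theorem 5 is uniform over instances and gives total work nearly linear in the size of (12).

### 5.2 Sequential games

#### 5.2.1 The sequence form

Consider a two-player zero-sum game in extensive form, with perfect recall and nonnegative payoffs. Chance moves and private information are allowed. Suppose each player moves at most $r$ times in any play.

In the sequence form [16], an information set $I$ has a parent sequence $\sigma(I)$ and one child sequence $Ia$ per action $a$. A strategy of the minimizer is a vector $x\ge0$ with $x_\emptyset=1$ and $\sum_ax_{Ia}=x_{\sigma(I)}$. Expected payoffs are given by a matrix $B\ge0$ whose rows are the sequences of the maximizer. Give the maximizer a dummy first information set $J_0$ with one action. The value of the game is then

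$$
\min_{x,z\ge0}\ z_{J_0}\quad\text{s.t.}\quad x_\emptyset\ge1,\quad \sum_ax_{Ia}\ge x_{\sigma(I)},\quad z_J\ge(Bx)_{Jb}+\!\!\sum_{J':\,\sigma(J')=Jb}\!\!z_{J'} . \tag{13}
$$

Indeed, for a strategy $x$ the least feasible $z_{J_0}$ is the payoff of a best response. This least value is monotone in $x$. Any feasible $x$ can be decreased to a strategy by working down from the root, so relaxing the equalities does not change the optimum.

**Corollary 6 (Games with few moves).** *Let (13) have $n$ rows and columns. The value of the game, and a strategy for the minimizer, can be computed to relative error $\varepsilon$ in $O(r\log(n/\varepsilon))^{4r+5}/\varepsilon$ iterations.*

*Proof.* A path in the sign graph descends the tree of the minimizer through at most $2r+2$ nodes. It may then cross once through $B$, after which it ascends the tree of the maximizer through at most $2r+2$ nodes. Apply Theorem 3 with $d\le4r+4$. ∎

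#### 5.2.2 The dependence on depth

**Proposition 7 (Polynomial dependence on depth is unlikely).** *Suppose a logspace-uniform family of Boolean circuits of depth $(d+\log S)^{O(1)}$ computes a number in $[\mathrm{OPT},\frac32\mathrm{OPT}]$ for every feasible acyclic LP of depth at most $d$ and encoding length $S$. Then PSPACE = EXP.*

*Proof.* Feige and Kilian [10] prove that every language in EXP has a refereed game. In it, a randomized polynomial-time referee exchanges polynomially many private messages with two competing players. Under optimal play the referee accepts with probability at least $\frac23$ on members of the language, and at most $\frac13$ on other inputs.

Write (13) for this game, with payoff one on acceptance and zero otherwise. Both $d$ and $\log S$ are polynomial in the input length. Each entry of the LP is computable in polynomial space, by enumerating the coins of the referee.

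A logspace-uniform circuit can be evaluated in space polynomial in its depth and the logarithm of its size [5]. Recomputing the entries of the LP on demand, we obtain the approximation in polynomial space. It is at least $\frac23$ on members and at most $\frac12$ on other inputs, so it decides the language. ∎

## 6 Conclusions

Nonnegative max-selection LPs, including the JRP relaxation, can be solved in $\tilde O(1/\varepsilon)$ first-order iterations regardless of their costs. The same holds for every LP of the form (1) whose sign graph is acyclic of bounded depth. Depth can be read from the matrix in linear time, so a presolver could recognize this structure without help from the modeler.

Several questions remain. We do not know whether the Euclidean solver of [8] has a comparable guarantee on a natural class of JRP instances, or whether our step sizes can be made practical. The roof dual studied in [8] is written with negative costs and hard upper bounds, so Theorem 3 does not apply to it in that form. Finally, we have not carried out a bit-level analysis of the iteration.

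## Appendix A. Proof of Proposition 4

Section A.1 shows that the iterates move slowly and derives part (a). Section A.2 proves part (b), and Section A.3 proves part (c).

We first record what (9) does. If $t^k_a\le p^k_a$, then $u^{k+1}_a=t^k_a$ and the record is unchanged. Otherwise $u^{k+1}_a=p^{k+1}_a=\sqrt{t^k_ap^k_a}$. In both cases

$$
\delta\le\min\{t^k_a,p^k_a\}\le u^{k+1}_a\le t^k_a,\qquad t^k_a=u^{k+1}_a\,\frac{p^{k+1}_a}{p^k_a}. \tag{14}
$$

### A.1 The iterates move slowly

**Lemma 8 (Slow motion).** *If $p^k\le\delta^{-1}\mathbf 1$, then at every node $a$:*

*(a) $\frac34u^k_a\le u^{k+1}_a\le e^{2\eta_a}u^k_a$ and $p^{k+1}_a\le e^{\eta_a}p^k_a$;*

*(b) $\frac14u^k_a\le\hat u^k_a\le\tilde u^k_a\le2u^k_a$;*

*(c) if $u^{k+1}_a>u^k_a$, then $H_a(u^k)\le8G_a(p^k)$;*

*(d) if $\max\{u^k_a,u^{k+1}_a\}>\delta$, then $H_a(u^k)\le\lambda^k_a/8$.*

*Proof.* Put $\theta^k_a:=H_a(u^k)/\lambda^k_a$. We use induction on $k$, carrying the invariant

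$$
u^k_a>\delta\quad\Longrightarrow\quad\theta^k_a\le\tfrac1{24}\,(\delta u^k_a)^{-1/L}. \tag{15}
$$

It is vacuous at $k=0$. Its right-hand side is at most $\frac1{24}\delta^{-2/L}=e/24<\frac18$. Records are nondecreasing, so the hypothesis of the lemma at $k$ implies it at all earlier steps. Assume (15) at $k$, and part (a) at $k-1$ if $k\ge1$.

*Step 1: the reserve is small.* If $p^k_a>p^{k-1}_a$, then $u^k_a=p^k_a$. Part (a) at $k-1$ gives $p^k_a-p^{k-1}_a\le(1-e^{-\eta_a})u^k_a\le\eta_au^k_a$. Also $\delta\le u^k_a$. Hence $0\le w^k\le\frac14u^k$. At a row, $\tilde u^k_a=u^k_a$, so (b) holds at all rows.

*Step 2: part (b) at the neighbors of $a$ implies (a), (c) and (d) at $a$.* Under this assumption,

$$
0\le G_a(\tilde u^k)\le2G_a(p^k),\qquad \tfrac14H_a(u^k)\le H_a(\hat u^k)\le2H_a(u^k).
$$

Therefore

$$
-2\theta^k_a\le r^k_a/\lambda^k_a\le2\eta_a-\tfrac14\theta^k_a. \tag{16}
$$

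The upper bound gives $t^k_a\le e^{2\eta_a}u^k_a$, and with it both upper bounds in (a).

The lower bound in (a) is immediate if $u^k_a=\delta$. Otherwise $\theta^k_a\le\frac18$ by (15). Then $t^k_a\ge e^{-1/4}u^k_a\ge\frac34u^k_a$, and (14) gives the bound.

If $u^{k+1}_a>u^k_a$, then $r^k_a>0$. By (16), $\theta^k_a\le8\eta_a$, which is (c). Part (d) follows from (15) when $u^k_a>\delta$. When $u^k_a=\delta<u^{k+1}_a$, it follows from (c) and $8\eta_a\le\frac18$.

*Step 3: columns, then rows.* The neighbors of a column are rows, so Step 2 applies to every column. Part (a) there gives $\frac12x^k\le2x^{k+1}-x^k\le2x^k$. With Step 1 this proves (b) at the columns. Step 2 now applies to every row.

*Step 4: the invariant persists.* Suppose $p^{k+1}\le\delta^{-1}\mathbf 1$ and $u^{k+1}_a>\delta$. The right-hand side of (15) at $k+1$ is at least $\frac1{24}$, so we may assume $\theta^{k+1}_a>\frac1{24}$.

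By (a) and the monotonicity of $\lambda$, we have $\theta^{k+1}_a\le e^{2/\rho}\theta^k_a$. In particular $\theta^k_a>\frac1{25}$. Since $2L/\rho=\frac1{128}$, inequality (16) gives

$$
r^k_a/\lambda^k_a\le\tfrac2\rho-\tfrac1{100}\le-\tfrac{2L}\rho .
$$

The floor is inactive, because $t^k_a\ge u^{k+1}_a>\delta$. Thus $u^{k+1}_a\le e^{-2L/\rho}u^k_a$, and in particular $u^k_a>\delta$. Applying (15) at $k$,

$$
\theta^{k+1}_a\le\tfrac1{24}e^{2/\rho}(\delta u^k_a)^{-1/L}\le\tfrac1{24}(\delta u^{k+1}_a)^{-1/L}.\qquad∎
$$

From now on fix $m$ as in Proposition 4. Lemma 8 applies at every $k<m$.

*Proof of Proposition 4(a).* By Lemma 8(a,b), $p^m\le2p^{m-1}=2\max_{k<m}u^k\le8U^m$. ∎

The other two parts start from one identity. By (9) and (14),

$$
\lambda^k_a\ln\frac{u^{k+1}_ap^{k+1}_a}{u^k_ap^k_a}=r^k_a+\nu^k_a, \tag{17}
$$

where $\nu^k_a\ge0$ is the correction made by the floor. If $\nu^k_a>0$, then $u^{k+1}_a=t^k_a=\delta$ and the left-hand side is nonpositive. In that case $\nu^k_a\le-r^k_a\le2H_a(u^k)$ by (16). So in every case

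$$
u^{k+1}_a\nu^k_a\le2\delta H_a(u^k). \tag{18}
$$

### A.2 The reserves restore feasibility

*Proof of Proposition 4(b).* Put $\phi^k_a:=\ln(u^k_ap^k_a/\delta^2)\ge0$, so that $\phi^0_a=0$. Since $p^m_a\le e^{1/\rho}/\delta$, we have $\phi^m_a\le2L+2/\rho\le3L$. Sum (17) by parts, using that $\lambda^k_a$ is nondecreasing:

$$
\sum_{k<m}r^k_a\le\sum_{k<m}\lambda^k_a(\phi^{k+1}_a-\phi^k_a)\le\lambda^{m-1}_a\phi^m_a\le\frac{3L}{\eta_a}\Big(q_a+\sum_bW_{ba}p^{m-1}_b\Big).
$$

By (6), $3L/\eta_a\le K_0$. Also $3L/\eta_a\le1/(8\eta_b)$ whenever $W_{ba}>0$. The reserves telescope:

$$
\sum_{k<m}w^k_b=\frac{m\delta}8+\frac{p^{m-1}_b-\delta}{8\eta_b}\ge\frac{p^{m-1}_b}{8\eta_b}-\delta(\rho^d-m)_+ .
$$

Since $\sum_bW_{ba}\le n$, these bounds give

$$
\sum_{k<m}r^k\le K_0q+W^\top\sum_{k<m}w^k+\xi_m\mathbf 1 .
$$

On the other hand, substituting $\tilde u^k=\hat u^k+w^k$ in (8) gives

$$
\sum_{k<m}r^k=m(q-c)+(W^\top-W)U^m+W^\top\sum_{k<m}w^k .
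$$

The reserve terms cancel. As $(W^\top-W)U^m=(A^\top Y^m,\,-AX^m)$, what remains is (b). ∎

### A.3 The duality gap

*Proof of Proposition 4(c).* Write $\Delta u^k:=u^{k+1}-u^k$, and likewise for $x$, $y$ and $p$. Define

$$
E^k:=\sum_a\lambda^k_au^k_a,\qquad R^k:=\sum_a\lambda^k_a\Delta p^k_a,\qquad Q^k:=\sum_a\frac{\lambda^k_a(\Delta u^k_a)^2}{4u^k_a},
$$

with $R^{-1}:=0$. All three are nonnegative. The potential is $\Phi^k:=E^k+(y^k)^\top Ax^k$. Since $G_a(u^k)\le G_a(p^k)\le\lambda^k_a/\rho$,

$$
q^\top y^k+|(y^k)^\top Ax^k|\le\langle u^k,G(u^k)\rangle\le E^k/\rho. \tag{19}
$$

We bound $\langle u^{k+1},r^k\rangle$ from below and from above, and then sum.

*Step 1: the lower bound.* For $0<\beta\le2\alpha$, Taylor's theorem gives

$$
\beta\ln(\beta/\alpha)\ge\beta-\alpha+\frac{(\beta-\alpha)^2}{4\alpha}.
$$

Also $u^{k+1}_a\ln(p^{k+1}_a/p^k_a)\ge\Delta p^k_a$, because $u^{k+1}_a=p^{k+1}_a$ whenever the record changes. Multiply (17) by $u^{k+1}_a$, sum over $a$, and use (18):

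$$
\langle u^{k+1},r^k\rangle\ge\langle\lambda^k,\Delta u^k\rangle+Q^k+R^k-2\delta\|H(u^k)\|_1 .
$$

Here $\langle\lambda^k,\Delta u^k\rangle=E^{k+1}-E^k-\langle\lambda^{k+1}-\lambda^k,u^{k+1}\rangle$. The change of scaling costs

$$
\langle\lambda^{k+1}-\lambda^k,u^{k+1}\rangle=\sum_b\Delta p^k_b\sum_a\frac{W_{ba}u^{k+1}_a}{\eta_a}\le\sum_b\frac{2H_b(u^k)\,\Delta p^k_b}{\rho\,\eta_b}\le\frac{16}\rho R^k .
$$

The first inequality uses (6) and $u^{k+1}\le2u^k$. The second uses Lemma 8(c), since $\Delta p^k_b>0$ implies $u^{k+1}_b>u^k_b$. With $\|H(u^k)\|_1\le n(1+\|u^k\|_1)$, we obtain

$$
\langle u^{k+1},r^k\rangle\ge E^{k+1}-E^k+Q^k+\tfrac12R^k-2n\delta(1+\|u^k\|_1). \tag{20}
$$

*Step 2: the upper bound.* By (8), $r^k=q-c+(W^\top-W)\tilde u^k+Ww^k$. The extrapolation gives the usual PDHG identity

$$
\langle u^{k+1},(W^\top-W)\tilde u^k\rangle=(y^k)^\top Ax^k-(y^{k+1})^\top Ax^{k+1}-(\Delta y^k)^\top A\,\Delta x^k .
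$$

Apply the inequality of arithmetic and geometric means on each arc:

$$
\begin{aligned}
|(\Delta y^k)^\top A\,\Delta x^k|&\le\frac12\sum_{a,b}W_{ab}\Big(\frac{u^k_b}{u^k_a}(\Delta u^k_a)^2+\frac{u^k_a}{u^k_b}(\Delta u^k_b)^2\Big)\\
&\le\frac12\sum_a\big(H_a(u^k)+G_a(u^k)\big)\frac{(\Delta u^k_a)^2}{u^k_a}\le Q^k .
\end{aligned}
$$

The last step uses $G_a(u^k)\le\lambda^k_a/\rho$ and Lemma 8(d), which applies whenever $\Delta u^k_a\ne0$.

For the reserve, Lemma 8(a) gives $u^{k+1}\le p^{k+1}\le2p^{k-1}$. Hence $(W^\top u^{k+1})_b\le2G_b(p^{k-1})$. Using also $W\mathbf 1\le\mathbf 1$,

$$
\langle u^{k+1},Ww^k\rangle\le\tfrac14R^{k-1}+\tfrac\delta4\|u^k\|_1 .
$$

Combining these estimates with (20) gives

$$
c^\top x^{k+1}-q^\top y^{k+1}\le\Phi^k-\Phi^{k+1}-\tfrac12R^k+\tfrac14R^{k-1}+n\delta\big(2+\tfrac94\|u^k\|_1\big).
$$

*Step 3: summation.* Put $R:=\sum_{k<m}R^k$. Lemma 8(b) gives $\sum_{k<m}\|u^k\|_1\le4\|U^m\|_1$. Therefore

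$$
\sum_{k=1}^m(c^\top x^k-q^\top y^k)\le\Phi^0-\Phi^m-\tfrac14R+n\delta\,(2m+9\|U^m\|_1). \tag{21}
$$

It remains to pass from the iterates to the sums (10). If $x^m_j>\delta$, then Lemma 8(d) gives $c_j\le H_j(u^{m-1})\le\lambda^m_j/8$. Hence

$$
c^\top X^m\le\sum_{k=1}^mc^\top x^k+c^\top(x^m-x^0)\le\sum_{k=1}^mc^\top x^k+\tfrac18E^m .
$$

On the dual side, use (19) and $q_a/\eta_a\le\lambda^k_a$:

$$
q^\top Y^m=\sum_{k<m}\big(q^\top y^k-\langle q,w^k\rangle\big)\ge\sum_{k=1}^mq^\top y^k-\frac{E^m}\rho-\frac R8-\frac{mn\delta}8 .
$$

By (19), $\Phi^m\ge(1-1/\rho)E^m\ge(\frac18+\frac1\rho)E^m$. So the terms $-\Phi^m$ and $-\frac14R$ in (21) absorb the corrections involving $E^m$ and $R$. Finally,

$$
\Phi^0\le2E^0\le2n\delta\rho^d(1+n\delta)\le n\delta K .
$$

Since $m\le K$, we conclude that $c^\top X^m-q^\top Y^m\le n\delta\,(4K+9\|U^m\|_1)$. ∎
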